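# A Short Proof of the Exactness Conditions for QUBO Relaxations of the Sparsest $k$-Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we simplify the proof of the theorem of Bihani, Kužel, Povh and Pucher that determines the multipliers for which the Lagrangian relaxation solves the sparsest $k$-subgraph (SkS) problem. The first part of that theorem is a rearrangement of inequalities. We show that the second part follows from the first, because an affine function with a local minimum is constant. The argument applies to every objective function, so a substitution extends it to the quadratic penalty and augmented Lagrangian relaxations. This gives one necessary and sufficient exactness condition for all three relaxations.

**Math. Subj. Class. (2020):** 90C27, 90C46

## 1 Introduction

### 1.1 Motivation and related work

The sparsest $k$-subgraph problem (SkS) asks for $k$ vertices of a graph that span as few edges as possible. To pass it to a solver for Quadratic Unconstrained Binary Optimization (QUBO), one replaces the cardinality constraint by a linear term, a quadratic term, or both. One then needs to know for which coefficients the new problem still solves the old one.

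Bihani, Kužel, Povh and Pucher [1] studied all three relaxations. Their main theorem [1, Theorem 12] describes the suitable Lagrange multipliers by two numbers, $A_k$ and $B_k$. For the other two relaxations, they obtained sufficient conditions by four separate arguments [1, Lemmas 3, 4, 5 and 20].

The closest later work is by Kužel, Koniorczyk and Povh [2], who allow general quadratic objectives. They prove a sufficient condition for the augmented Lagrangian relaxation and deduce the Lagrangian case from it. They also bound the least quadratic penalty from both sides. Their treatment is the shortest earlier one that we know.

The underlying ideas are classical. Everett [3] observed that Lagrange multipliers apply to arbitrary functions on arbitrary sets. The link between multipliers and the convex hull of the optimal values appears for dense subgraphs in [4] and for the quadratic knapsack problem in [5]. We borrow two further standard ideas. One is the argument behind the envelope theorem (see, for instance, [6]), which we need only for affine functions. The other is to view an augmented Lagrangian as the ordinary Lagrangian of a penalized objective; see [7, 8]. Our proofs do not rely on any cited result.

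### 1.2 Our contribution and outline

- In Section 2, we prove [1, Theorem 12] for an arbitrary objective function. Part (i) uses the same rearrangement as [1, 2]. The simplification is in part (ii), which needs no case distinction and no auxiliary lemma.
- We deduce the augmented Lagrangian case from the Lagrangian one, reversing the order of [2]. This removes the separate estimates for the quadratic term and gives a condition that is also necessary.
- In Section 3, we read off the parameter bounds of [1] for the SkS problem, together with a formula for the penalty threshold estimated in [2].

Section 4 compares the proofs.

### 1.3 Terminology and notation

We write $e$ for the all-ones vector and call $e^Tx$ the cardinality of $x\in\{0,1\}^n$. Cardinalities range over $\{0,\dots,n\}$. Graphs are simple and undirected, and $\alpha(G)$ is the stability number of $G$. We use the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

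A relaxation is *exact* if each of its minimizers is an optimal solution of the constrained problem.

## 2 Constrained and unconstrained binary optimization problems

Let $f\colon\{0,1\}^n\to\mathbb R$ be any function, and let $m_\ell$ be its minimum over the vectors of cardinality $\ell$. For a fixed $k\in\{0,\dots,n\}$, consider the problem

$$
m_k=\min\{f(x)\mid e^Tx=k,\ x\in\{0,1\}^n\}. \tag{P}
$$

Up to a constant, its Lagrangian relaxation is the minimization of

$$
L_\lambda(x):=f(x)-\lambda e^Tx
$$

over $\{0,1\}^n$. We set

$$
s_\ell:=\frac{m_\ell-m_k}{\ell-k}\quad(\ell\ne k),\qquad
A_k:=\max_{\ell<k}s_\ell,\qquad
B_k:=\min_{\ell>k}s_\ell .
$$

If $f(x)$ counts the edges induced by $x$ and $1\le k\le n-1$, the next statement is precisely [1, Theorem 12].

**Theorem 1.** *Let $x_k$ be an optimal solution of* (P) *and let $\lambda\in\mathbb R$.*

*(i) The vector $x_k$ minimizes $L_\lambda$ if and only if $A_k\le\lambda\le B_k$.*

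*(ii) If $A_k<\lambda<B_k$, then every minimizer of $L_\lambda$ is an optimal solution of* (P).

*Proof.* (i) The least value of $L_\lambda$ at cardinality $\ell$ is $m_\ell-\lambda\ell$. Hence $x_k$ is a minimizer if and only if $\lambda(\ell-k)\le m_\ell-m_k$ for all $\ell\neq k$. Division by $\ell-k$ turns these inequalities into $A_k\le\lambda\le B_k$.

(ii) Let $x$ minimize $L_\lambda$. By (i), the affine function

$$
t\ \longmapsto\ L_t(x)-L_t(x_k)=\bigl(f(x)-m_k\bigr)-t\,\bigl(e^Tx-k\bigr)
$$

is non-negative on the open interval $(A_k,B_k)$ and vanishes at the point $\lambda$ of that interval. It is therefore identically zero, which means that $e^Tx=k$ and $f(x)=m_k$. $\square$

Because $f$ is arbitrary, Theorem 1 also covers the augmented Lagrangian relaxation

$$
\min\Bigl\{f(x)+\lambda(k-e^Tx)+\frac\mu2(e^Tx-k)^2\ \Big|\ x\in\{0,1\}^n\Bigr\}. \tag{P-AL}
$$

This is the quadratic penalty relaxation when $\lambda=0$, and the Lagrangian relaxation when $\mu=0$.

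**Corollary 2.** *Let $\lambda,\mu\in\mathbb R$. Then* (P-AL) *is exact if and only if*

$$
\max_{\ell<k}\Bigl\{s_\ell+\frac\mu2(\ell-k)\Bigr\}<\lambda<\min_{\ell>k}\Bigl\{s_\ell+\frac\mu2(\ell-k)\Bigr\}. \tag{1}
$$

*Proof.* First let $\mu=0$, so that (1) reads $A_k<\lambda<B_k$. Sufficiency is Theorem 1(ii). Conversely, exactness gives $A_k\le\lambda\le B_k$ by Theorem 1(i). Equality on either side would mean that $\lambda=s_\ell$ for some $\ell\ne k$. Then $m_\ell-\lambda\ell=m_k-\lambda k$, so some minimizer would have cardinality $\ell$, contrary to exactness.

For general $\mu$, apply this to the function $f(x)+\frac\mu2(e^Tx-k)^2$. The substitution leaves (P) unchanged. It adds $\frac\mu2(\ell-k)^2$ to $m_\ell$, and hence adds $\frac\mu2(\ell-k)$ to $s_\ell$. $\square$

Since $|\ell-k|\ge1$ in (1), the relaxation is in particular exact when

$$
\mu\ge0\qquad\text{and}\qquad A_k-\frac\mu2<\lambda<B_k+\frac\mu2. \tag{2}
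$$

This recovers [2, Theorem 2.1], whose hypotheses imply (2). The quadratic coefficient is written there as $\eta=\mu/2$.

## 3 The sparsest $k$-subgraph problem

Let $G$ be a graph on $n$ vertices with adjacency matrix $A$, and let $1\le k\le n$. From now on $f(x)=\frac12x^TAx$, so that (P) is the SkS problem and $m_0=0$. Following [1], we write $\operatorname{diff}_\ell:=m_\ell-m_{\ell-1}$. We also set

$$
D_k:=\max_{1\le\ell\le k}\operatorname{diff}_\ell .
$$

**Lemma 3.** *We have $0\le D_k\le\min\{m_k,k-1\}$, and* (P-AL) *is exact whenever*

$$
D_k-\frac\mu2<\lambda<\frac\mu2. \tag{3}
$$

*Proof.* Deleting a vertex from a sparsest $\ell$-subgraph creates no edge. Adding a vertex to a sparsest $(\ell-1)$-subgraph creates at most $\ell-1$ edges. Thus $0\le\operatorname{diff}_\ell\le\ell-1$. Together with $\operatorname{diff}_1+\dots+\operatorname{diff}_k=m_k$, this gives the bounds on $D_k$.

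For $\ell<k$, the slope $s_\ell$ is the mean of $\operatorname{diff}_{\ell+1},\dots,\operatorname{diff}_k$, so $A_k\le D_k$. For $\ell>k$, we have $m_\ell\ge m_k$, so $B_k\ge0$. Finally, (3) forces $\mu>D_k\ge0$. Hence (3) implies (2). $\square$

### 3.1 Quadratic penalty relaxation of SkS

The following conditions are those of [1, Lemmas 3, 4 and 5], in this order.

**Corollary 4.** *For $\lambda=0$, the relaxation* (P-AL) *is exact in each of the following cases:*

*(i) $\frac\mu2>\frac12\tilde x^TA\tilde x$ for some binary vector $\tilde x$ of cardinality $k$;*

*(ii) $\frac\mu2>k-1$;*

*(iii) the sequence $\{\operatorname{diff}_\ell\}$ is non-decreasing and $\frac\mu2>\operatorname{diff}_k$.*

*Proof.* In each case $\frac\mu2>D_k\ge0$, so (3) holds. $\square$

### 3.2 Lagrangian relaxation of SkS

Theorem 1 and Corollary 2 settle the exactness of this relaxation. They also yield the other theorem of [1], which describes the effect of a small change of the multiplier [1, Theorem 18].

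**Corollary 5.** *Let $k_1$ and $k_2$ be the least and the greatest cardinality of a minimizer of $L_\lambda$. Then $A_{k_1}<\lambda<B_{k_2}$. Every minimizer of $L_t$ has cardinality $k_1$ if $t\in(A_{k_1},\lambda)$, and cardinality $k_2$ if $t\in(\lambda,B_{k_2})$.*

*Proof.* The linear term of $L_\lambda$ is constant on the vectors of cardinality $k_i$, so a minimizer of that cardinality is a sparsest $k_i$-subgraph. Theorem 1(i) gives $A_{k_i}\le\lambda\le B_{k_i}$ for $i=1,2$.

As in the proof of Corollary 2, the equality $\lambda=A_{k_1}$ would produce a minimizer of cardinality below $k_1$. Likewise, $\lambda=B_{k_2}$ would produce one of cardinality above $k_2$. Thus $A_{k_1}<\lambda<B_{k_2}$. Theorem 1(ii) now applies on both intervals, since $(A_{k_1},\lambda)\subseteq(A_{k_1},B_{k_1})$ and $(\lambda,B_{k_2})\subseteq(A_{k_2},B_{k_2})$. $\square$

*Remark.* For $k=\alpha=\alpha(G)$, we have $A_\alpha=0$. So all minimizers of $L_\lambda$ are maximum stable sets if and only if $0<\lambda<B_\alpha$. In [1, Lemma 15], the upper bound is given as $m_{\alpha+1}$, which can be too large.

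For an example, join four independent vertices to all six vertices of three disjoint edges. Then $\alpha=4$ and $m_5=2$. At $\lambda=7/4$, the maximum stable set has value $-7$, while the three disjoint edges have value $-15/2$. This does not affect [1, Theorem 12].

### 3.3 Augmented Lagrangian relaxation of SkS

We first describe the parameters that work for every graph.

**Corollary 6.** *The relaxation* (P-AL) *is exact for every graph on $n$ vertices if*

$$
k-1-\frac\mu2<\lambda<\frac\mu2. \tag{4}
$$

*For $k<n$, this condition is also necessary.*

*Proof.* Since $D_k\le k-1$, condition (4) implies (3). For necessity, apply (1) to the complete graph, where $s_{k-1}=k-1$, and to the graph without edges, where $s_{k+1}=0$. $\square$

The values $\lambda=\frac12(k-1)$ and $\mu=k$ satisfy (4), which proves [1, Lemma 20]. The same $\lambda$ works with any $\mu>k-1$, in agreement with [2, Corollary 4.3].

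If $\lambda$ may depend on the instance, a smaller penalty can suffice. The next statement holds for every $f$.

**Corollary 7.** *Let $1\le k\le n-1$. There is a multiplier $\lambda$ for which* (P-AL) *is exact if and only if*

$$
\frac\mu2>\max_{i<k<j}\frac{s_i-s_j}{j-i}. \tag{5}
$$

*Proof.* The interval in (1) is non-empty if and only if $s_i+\frac\mu2(i-k)<s_j+\frac\mu2(j-k)$ for all $i<k<j$. This rearranges to (5). $\square$

For $A_k>B_k$, it is shown in [2, Theorem 2.2] that this threshold lies between $\frac12(\operatorname{diff}_k-\operatorname{diff}_{k+1})$ and $\frac12(A_k-B_k)$. The lower bound is the term $(i,j)=(k-1,k+1)$ of (5). The upper bound follows from $s_i-s_j\le A_k-B_k$ and $j-i\ge2$.

## 4 Discussion

Part (i) of Theorem 1 does little more than restate the definitions of $A_k$ and $B_k$. Its proof is the rearrangement found in [1] and in [2, Proposition 2.1], and we claim no improvement on the latter. That rearrangement uses weak inequalities, so it leaves open whether other vectors tie with $x_k$. Excluding such ties is the content of part (ii).

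In [1, Theorem 12] and in [2, Theorem 2.1 and Proposition 2.2], ties are analyzed in three steps:

1. Cardinalities below $k$ are compared with $k$ through the definition of $A_k$.
2. Cardinalities above $k$ are treated symmetrically through the definition of $B_k$.
3. A minimizer of cardinality $k$ is shown to be optimal. In [1], this step rests on Proposition 9 and Lemma 6.

Our proof of (ii) replaces these steps by one observation. Feasibility and optimality are obtained together, as the vanishing of the two coefficients of one affine function. The proof uses neither the formulas for $A_k$ and $B_k$ nor the ordering of the cardinalities. It needs only that $x_k$ remains a minimizer for all multipliers near $\lambda$.

The earlier proofs are already elementary, so the saving in Theorem 1 alone is modest. It is larger for the three relaxations taken together. The substitution in Corollary 2 and the bounds in Lemma 3 replace the three optimality tests [1, Lemmas 2, 6 and 19] and the four separate exactness proofs [1, Lemmas 3, 4, 5 and 20]. They also make a direct proof of [2, Theorem 2.1] unnecessary.

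## 5 Conclusions

We have derived the exactness conditions for the three QUBO relaxations of the SkS problem from one statement about the ordinary Lagrangian. The graph enters the sufficient conditions only through $m_0=0$ and $0\le\operatorname{diff}_\ell\le\ell-1$. Condition (1) describes all exact parameter pairs, but it involves the values $m_\ell$, which are NP-hard to compute. Efficiently computable bounds on the slopes $s_\ell$ for particular graph classes could therefore lead to smaller certified penalties.
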